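# Testing Convexity of Figures with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the following question: *A tester reads uniform and independent labeled samples from a black-and-white figure in the unit square, and keeps only $m$ bits from one sample to the next. How many samples does it need to tell convex figures from those that are $\epsilon$-far from convex?* Without a memory restriction, Berman, Murzabulatov, and Raskhodnikova showed that $O(\epsilon^{-4/3})$ samples suffice, whereas learning a convex figure takes $\Theta(\epsilon^{-3/2})$.

We prove that, for small $\epsilon$ and all $m\ge\log(1/\epsilon)$, every tester needs
$$\Omega\big(\epsilon^{-4/3}+\epsilon^{-3/2}m^{-3/8}\big)$$
samples, even with 2-sided error. For $m$ at least a constant times $\log^4(1/\epsilon)$, we give a 1-sided error tester that matches this bound up to a factor polylogarithmic in $1/\epsilon$. Thus, testing has a polynomial advantage over learning only when the memory is polynomially large. In particular, testing with $O(\epsilon^{-4/3})$ samples requires $\Omega(\epsilon^{-4/9})$ bits, and $O(\epsilon^{-4/9}\log(1/\epsilon))$ bits suffice.

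## 1 Introduction

A *figure* is a measurable subset $C$ of the square $U=[0,1]^2$. Points of $C$ are black and all other points are white. The figure is *$\epsilon$-far from convex* if its symmetric difference with every convex subset of $U$ has area at least $\epsilon$. A *sample* is a uniformly random point of $U$ together with its color.

Berman, Murzabulatov, and Raskhodnikova [3] proved that convexity can be tested with $O(\epsilon^{-4/3})$ samples, and that this is optimal for 1-sided error. Learning a convex figure takes $\Theta(\epsilon^{-3/2})$ samples [17], so testing is the easier task. Their tester looks for a white sample in the convex hull of the black ones. It gains on learning through a birthday effect: some three samples fall into the same tiny defect of the boundary.

To exploit this effect, a tester has to remember the first of the three samples before it knows that the other two will come. Can the same sample complexity be achieved with little memory, perhaps by a statistical test that never finds a violation? We show that it cannot, and we determine the trade-off up to logarithmic factors.

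**Definition 1.1.** *An* $\epsilon$-tester with $s$ samples and $m$ bits of memory *has a state in $\{0,1\}^m$ and reads $s$ independent samples, one at a time. Each new state is a measurable function of the previous state, the current sample, the step number, and a random string. The final state and the random string determine the answer. The tester must accept convex figures and reject $\epsilon$-far figures, each with probability at least $2/3$. It has* 1-sided error *if it never rejects a convex figure.*

The current sample is available with infinite precision, computation is not restricted, and the state need not consist of sample points. Throughout, $\epsilon$ is smaller than a suitable absolute constant, and $L=\log_2(1/\epsilon)$.

Our main result is a lower bound (Theorem 4.1): for $m\ge L$, every tester needs $\Omega(\epsilon^{-4/3}+\epsilon^{-3/2}m^{-3/8})$ samples. Theorem 3.1 matches it up to a power of $L$ when $m$ is at least a constant times $L^4$. The two ends of the trade-off are as follows.

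- With polylogarithmic memory, testing needs as many samples as unrestricted learning, up to logarithmic factors.
- A tester with the sample complexity of [3] needs $\Omega(\epsilon^{-4/9})$ bits. Up to a factor $O(L)$, this is the cost of storing the convex hull of its black samples (Theorem 5.1).

The term $\epsilon^{-4/3}$ in our bound holds for 2-sided error and unlimited memory. The bound proved for that setting in [4] is $\Omega(\epsilon^{-5/4})$.

**Our techniques.** A heuristic calculation explains the exponent $3/8$. Hard figures have defects of length $\epsilon^{1/2}$ and height $\epsilon$ along the boundary. With $s$ samples, one can locate the boundary only to within $s^{-2/3}$. So a stored point lies in a defect with probability about $\epsilon s^{2/3}$. That defect receives two more samples with probability about $(s\epsilon^{3/2})^2$. With $m$ stored points, success requires $m\epsilon^4s^{8/3}\gtrsim1$.

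The figures in our lower bound are random on two scales. On the fine scale, we use convex and nonconvex perturbations that no two samples can tell apart. On the coarse scale, we shift pieces of the boundary at random, which hides the positions of the perturbations. We then measure the *trace* that a single sample leaves in the memory. The memory bound limits the traces of ordinary samples. Because of the shifts, every sample from a defect could also have been an ordinary sample, so its trace is limited too. Finally, the effect of several samples is bounded by their individual traces.

Our tester builds a polygon by a sampled version of the sweeping procedure that [3] uses in its analysis. It never stores the polygon, but follows a few random branches of the construction. We show that a violation outside the polygon can be detected from the samples beyond three consecutive edges. Violations deep inside the figure are found by using coarser polygons.

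**Related Work in Property Testing.** Property testing was introduced in [16, 11], and testing convexity of images in [13]. With adaptive queries in place of samples, $O(1/\epsilon)$ queries suffice [4]. Sample-based testing of convexity in high dimensions is studied in [7]. These works do not restrict memory, and we know of no earlier memory lower bound for testing convexity of figures from samples.

Trade-offs between samples and memory are known for testing discrete distributions [9, 2]. Our lower bound draws on several existing methods. Following the KL divergence of the memory state through a stream is the approach of [12, 18]; a related argument appears in [9]. The combination of conditional information and Hellinger distance comes from [1]. Conditions that bound one input distribution by a multiple of another are used in [5, 10]. For matching low-order statistics under Poissonization, see [14]. Unlike in uniformity testing, both of our hard distributions are mixtures, and under each of them the colors of nearby samples are correlated.

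**Related Work in Computational Geometry.** Refining a polygon by lines parallel to its edges is the chord rule of the sandwich algorithm [15]. The count of disjoint witnesses, with a common point replacing one vertex of each, follows ideas in [8, 3]. Our fine-scale construction adapts a device from tomography: a differential operator produces functions whose prescribed projections vanish [19]. We also use results of Bronshtein [6] and Valtr [20], stated where they are needed.

## 2 Preliminaries on Poissonization and Information

A *Poisson-$\lambda$ sample* consists of $\mathrm{Po}(\lambda)$ independent samples. Its restrictions to disjoint regions are independent. If each point is independently put in class $i$ with probability $q_i$, the classes are independent Poisson-$q_i\lambda$ samples. A Poisson variable, or a sum of independent indicators, with mean at most $\lambda$ is $O(\lambda+L)$ except with probability $\epsilon^{20}$.

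For distributions on a finite set, let $h(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_2$. Information is measured in nats.

**Lemma 2.1.**

(a) *The metric $h$ does not increase when the same random map is applied to both arguments. Moreover, $h^2$ is convex and $h^2\le\mathrm{KL}$.*

(b) *If $X_1,\dots,X_N$ are independent, then $\sum_iI(M;X_i)\le H(M)$. If $Y$ and $Z$ are independent, then $I(Y;M)\le I(Y;M\mid Z)$.*

(c) *If $Y$ is a bit and $\nu_y$ is the law of $M$ given $Y=y$, then $I(Y;M)\le2h^2(\nu_0,\nu_1)$.*

*Proof.* Parts (a) and (b) are standard. For (c), let $\pi=\Pr[Y=1]$. Since $\mathrm{KL}\le\chi^2$,
$$I(Y;M)\le\pi(1-\pi)\sum\frac{(\nu_0-\nu_1)^2}{(1-\pi)\nu_0+\pi\nu_1}\le\sum\frac{(\nu_0-\nu_1)^2}{\nu_0+\nu_1}\le2h^2(\nu_0,\nu_1).\qquad\square$$

## 3 A Tester with Limited Memory

**Theorem 3.1.** *For every integer $K$ with $1\le K\le\epsilon^{-4/9}$, there is a 1-sided error $\epsilon$-tester with $O(\epsilon^{-3/2}K^{-3/8}L^5)$ samples and $O(KL^4)$ bits of memory.*

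*Proof.* Let $s_0$ be the smallest power of two that is at least $\epsilon^{-3/2}K^{-3/8}$. Then $\epsilon^{-4/3}\le s_0\le2\epsilon^{-3/2}$. The numbers $1,2,4,\dots,s_0$ are called *scales*.

The tester rounds each sample to the center of its square in a grid of side $\gamma=2^{-\lceil15L\rceil}$. A point then takes $O(L)$ bits. In the algorithm, $c_1$ and $c_2$ are sufficiently large constants.

---

**Algorithm 1.** For every scale $n$, run $\lceil c_1L^4s_0/n\rceil$ independent trials of the following form. Accept if no trial rejects.

1. *Sweeping phase.* Run $K$ probes on common samples, as described in Section 3.1. Each probe ends with an edge $e$ of a polygon whose vertices are black samples, and a region $Q_e$ that is a union of three half-planes.
2. *Collecting phase.* Read a Poisson-$n$ sample. Each probe keeps the endpoints of its edge $e$ and the first $c_2L^3$ black samples that fall in $Q_e$.
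3. *Checking phase.* Read another Poisson-$n$ sample. **Reject** if a white sample lies in a triangle of stored black points, at distance more than $2\gamma$ from its boundary.

---

**Sample and Memory Complexity.** The sweeping phase reads at most $2n$ samples in expectation and takes $O(L)$ bits per probe. Hence the algorithm uses $O(KL^4)$ bits and an expected $O(s_0L^5)$ samples. We stop and accept if it reaches ten times this bound, which happens with probability at most $0.1$.

**Correctness.** Rounding moves a point by less than $\gamma$. So, if the algorithm rejects, the original white sample lies in the triangle of the original black samples. Thus convex figures are always accepted. For far figures, we prove the following in Section 3.3.

**Proposition 3.2.** *If the figure is $\epsilon$-far from convex, then there is a scale $n$ at which one trial rejects with probability $\Omega(n/(s_0L^4))$.*

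For large $c_1$, some trial at this scale rejects with probability at least $0.9$. The tester therefore rejects with probability at least $0.8$. $\square$

We say that an event holds *with high probability* if it fails with probability $O(\epsilon^9)$.

Call a finite set of points *generic* if their $x$-coordinates differ by more than $\gamma$ and every three of them span a triangle of area at least $10\gamma$. Three uniform points span area less than $10\gamma$ with probability $O(\gamma)$, because the inverse distance between the first two has bounded expectation. Hence a Poisson-$O(\epsilon^{-3/2})$ sample is generic with high probability.

Rounding changes the signed area of a triangle by at most $2\gamma$. In a generic set, it therefore preserves the left-to-right order, all orientations, and membership in convex hulls. It also leaves each point at distance more than $2\gamma$ from every line through two others.

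### 3.1 The Sweeping Phase

In this subsection, the scale $n$ is fixed and all samples are rounded. Let $\beta(R)$ be the probability that a rounded sample is black and lies in $R$. For convex $R$, we have $\beta(R)\le\mathrm{area}(R)+8\gamma$.

We first describe the whole polygon, and then the part that a probe stores. Each vertex $p$ has a closed half-plane $G_p$ that has $p$ on its boundary and meets the polygon only in $p$. For an edge $e=p'p''$, let $H_e$ be the open half-plane beyond $e$. Define
$$G_e=G_{p'}\cup G_{p''},\qquad\Delta_e=H_e\setminus G_e.$$
We call $\Delta_e$ the *pocket* of $e$. The boundaries of the half-planes $G_p$ enclose a convex region circumscribed about the polygon, and the pockets lie between the two.

In round $0$, read a Poisson-$n$ sample and find its leftmost and rightmost black points. If there are no two black points with different $x$-coordinates, end the trial. Otherwise, the initial polygon is the segment between these two points, viewed as a polygon with two edges. The two half-planes $G_p$ have vertical boundaries, so the two pockets are half-strips. Give each initial edge the *size* $a_e=2$. All later pockets are triangles, and the size $a_e$ of a later edge is the area of $\Delta_e$.

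Let $D=\log_2(2s_0)$. An edge is *active* if $a_e>1/n$ and it has not been closed. In each of the rounds $1,\dots,D$, read a Poisson-$(n/D)$ sample and process every active edge $e=p'p''$ as follows.

1. If no black sample of the round lies in $\Delta_e$, *close* $e$.
2. Otherwise, let $p$ be the black sample in $\Delta_e$ farthest from the line of $e$, taking the earliest in case of a tie. Split $e$ into its *children* $p'p$ and $pp''$. Let $G_p$ be the closed half-plane beyond the line through $p$ parallel to $e$.

A split preserves the convexity of the polygon and of the circumscribed region. The children $e',e''$ of $e$ satisfy
$$a_{e'}+a_{e''}\le a_e/4.\tag{1}$$
For an initial edge, their pockets have total area at most $1/2$. For other edges, (1) is Claim 3.10 of [3]: if the new line cuts off a copy of $\Delta_e$ scaled by $t$, then $a_{e'}+a_{e''}=t(1-t)a_e$.

By (1), no edge is active after round $D$. Let $P$ be the final polygon. It has $O(s_0)$ edges. For an edge $e$ of $P$ with neighbors $e^-$ and $e^+$, define
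$$Q_e=H_{e^-}\cup H_e\cup H_{e^+}.$$

A *probe* stores one edge and its two neighbors, with their half-planes and their status. During a round, it also stores the best sample so far for each of the three edges. This takes $O(L)$ bits. A probe starts at a uniformly random initial edge. When its edge is split, it moves to a child with probability proportional to the child's weight, where
$$\omega(e)=a_e^{1/3}+n^{-1/3}.$$
Its new neighbors are among the three stored edges and their children. Different probes make their choices independently.

**Lemma 3.3.** *Given the samples, a probe ends at each edge of $P$ with probability at least $n^{-1/3}/100$.*

*Proof.* By (1) and the concavity of the cube root,
$$\omega(e')+\omega(e'')\le a_e^{1/3}+2n^{-1/3}\le\omega(e)\big(1+(a_en)^{-1/3}\big).$$
The ancestors of a final edge $f$ have sizes greater than $1/n$ that decrease by factors of at least $4$. So the sum of $(a_en)^{-1/3}$ over them is at most $1/(1-4^{-1/3})<3$. Multiplying the transition probabilities, we find that $f$ is reached with probability at least
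$$\frac12\cdot\frac{\omega(f)}{2^{1/3}+1}\cdot\exp(-3)\ge\frac{n^{-1/3}}{100}.\qquad\square$$

**Lemma 3.4.** *With high probability, $\beta(Q_e)=O(L^3/n)$ for all edges $e$ of $P$.*

*Proof.* Let $x=20LD/n$, and consider an active edge $e$ in some round. Order the grid points of $\Delta_e$ by decreasing distance from the line of $e$. If $\beta(\Delta_e)\ge x$, take the shortest prefix of $\beta$-mass at least $x$. It receives a black sample except with probability $\exp(-xn/D)\le\epsilon^{20}$.

There are $O(s_0)$ edges in all. So, with high probability, every closed edge has $\beta(\Delta_e)<x$, and every edge split at a point $p$ has $\beta(\Delta_e\cap G_p)\le x+8\gamma$. The same argument gives $\beta(G_p)\le x+8\gamma$ for the two initial vertices.

When $e$ is split at $p$, we have $G_p\subseteq H_e\subseteq\Delta_e\cup G_e$. Hence each child $e'$ satisfies $G_{e'}\subseteq G_e\cup(\Delta_e\cap G_p)$. By induction, $\beta(G_e)\le(D+2)(x+8\gamma)$ for all edges. A final edge also has $\beta(\Delta_e)\le x+8\gamma$, since it is closed or has size at most $1/n$. Thus $\beta(H_e)=O(L^3/n)$. $\square$

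The next lemma is the reason that three consecutive edges are enough.

**Lemma 3.5 (Violations are local).** *Let $u$ be a vertex of $P$, and let $w\notin P$ lie in a triangle $\triangle ub_1b_2$. Assume that no three points among $w,b_1,b_2$ and the vertices of $P$ are collinear. Then $P$ has an edge $e$ such that*
$$w\in Q_e\quad\text{and}\quad w\in\mathrm{Hull}\big(e\cup(\{b_1,b_2\}\cap Q_e)\big).$$

*Proof.* If $P$ is a segment, then $Q_e$ is the complement of its line, and the claim is immediate. Otherwise, consider the cone
$$\Gamma=\{w+\lambda_1(w-b_1)+\lambda_2(w-b_2):\lambda_1,\lambda_2\ge0\}.$$
It consists of the points $p$ with $w\in\triangle pb_1b_2$. In particular, $u\in\Gamma$.

Suppose that $P\not\subseteq\Gamma$. Then $P$ meets the boundary of $\Gamma$, so $w$ lies on a segment from some $b_i$ to a point of $P$. Let $p$ be the first point of $P$ on this segment. It comes after $w$, since $P$ is convex and $w\notin P$. For some edge $e$ containing $p$, the part of the segment before $p$ lies in $H_e$. This edge has the required properties.

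Now suppose that $P\subseteq\Gamma$. Let $f$ be the affine function with $f(w)=0$ and $f(b_1)=f(b_2)=1$. It is negative on $P$. Let $v$ be a vertex that maximizes $f$ on $P$, and let $e,e'$ be the edges at $v$. Outside $H_e\cup H_{e'}$, we have $f\le f(v)<0$. Hence $w,b_1,b_2\in Q_e$. Also, $w\in\triangle vb_1b_2$ because $v\in\Gamma$. $\square$

### 3.2 Disjoint Witnesses

A *witness* consists of a white point and three black points whose triangle contains it.

**Lemma 3.6.** *There is a constant $c_3\ge4$ with the following property. Let $T=c_3\epsilon^{-3/2}$ and $k=\lceil\epsilon T/16\rceil$. A Poisson-$T$ sample from an $\epsilon$-far figure contains $k$ pairwise disjoint witnesses with probability at least $0.9$.*

*Proof.* Bronshtein [6] proved that the nonempty compact convex subsets of a square have a $\zeta$-net of size $\exp(O(\zeta^{-1/2}))$ in the Hausdorff metric. Take $\zeta=\epsilon/100$.

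For each member $C'$ of the net, remove from $C\triangle C'$ all points within distance $\zeta$ of the boundary of $C'$. The remaining set has area at least $\epsilon/2$. Every compact convex set within Hausdorff distance $\zeta$ of $C'$ disagrees with $C$ on all of it. For the empty convex set, use $C$ itself as this set.

Each of these $\exp(O(\epsilon^{-1/2}))$ sets receives at least $\epsilon T/4$ samples, except with probability $\exp(-\epsilon T/16)$. So, for large $c_3$, with probability at least $0.9$ every compact convex set misclassifies at least $\epsilon T/4$ samples.

Take a maximal family of disjoint witnesses and delete their points. The hull of the remaining black samples classifies all remaining samples correctly. Hence at least $\epsilon T/4$ points were deleted, and the family has at least $k$ members. $\square$

### 3.3 The Collecting and Checking Phases

*Proof of Proposition 3.2.* For the analysis, draw a Poisson-$T$ sample $\Omega$. Choose a family $\mathcal W$ of $k$ disjoint witnesses in it, or let $\mathcal W$ be empty if there is no such family.

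The *depth* of a point $w$ is the minimum black area of a closed half-plane with $w$ on its boundary. Let $H(w)$ be a half-plane that attains it. The *scale of a witness* with white point $w$ is the largest scale $n$ such that $w$ has depth at most $1/n$. If $n<s_0$, this depth is greater than $1/(2n)$.

There are $O(L)$ scales. Fix a scale $n$ for which the expected number of witnesses of scale $n$ in $\mathcal W$ is $\Omega(k/L)$. Let $q=n/T\le1/2$. We generate a trial at this scale as follows.

- The sweeping phase is independent of $\Omega$.
- Each point of $\Omega$ independently joins the checking sample with probability $q$.
- If $n=s_0$, each point of $\Omega$ joins the collecting sample instead with probability $q$. If $n<s_0$, the collecting sample is drawn independently of everything else.

The three phases then have the correct joint distribution.

Let $u$ be the leftmost black sample of round $0$. A witness of scale $n$ in $\mathcal W$, with white point $w$, is *caught* if the following conditions hold for the unrounded points.

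(i) Round $0$ has at least two black samples, and no black sample of the sweeping phase lies in $H(w)$.

(ii) The point $w$ is in the checking sample.

(iii) The collecting sample has black points $b_1,b_2$ with $w\in\triangle ub_1b_2$. If $n=s_0$, they must belong to this witness.

Let $X$ be the number of caught witnesses. Define $z=kq^3$ if $n=s_0$, and $z=kq$ otherwise.

**Claim 3.7.** *We have $\mathbb E[X]=\Omega(z/L)$. With high probability, $X=O(L(1+z))$.*

*Proof.* Fix $\Omega$ and a witness of scale $n$. The black area of $H(w)$ is at most $1/n$. The black area of its complement is at least $1/(2n)$: for $n<s_0$ this follows from the depth of $w$, and for $n=s_0$ it is at least $\epsilon-1/s_0$. Samples in these two regions are independent, so (i) holds with probability $\Omega(1)$. Now fix the sweeping phase as well.

Suppose that $n=s_0$. After passing $w$, the ray from $u$ through $w$ leaves the black triangle of the witness through a side $b_1b_2$. Then $w\in\triangle ub_1b_2$. So (ii) and (iii) hold with probability between $q^3$ and $3q^3$, independently for different witnesses. Both statements follow.

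Suppose that $n<s_0$. The line through $u$ and $w$ has black area more than $1/(2n)$ on each side. Take the ray that starts at $w$ and points away from $u$. Rotate it around $w$ to the left, and separately to the right, until it has swept a wedge of black area $1/(4n)$. The angles of the two wedges sum to less than $\pi$, since otherwise $w$ would have depth at most $1/(2n)$.

One black point from each wedge therefore gives (iii). This happens with probability $\Omega(1)$, independently of (ii), which has probability $q$. This proves the first statement. The second holds because $X$ is at most the number of witnesses that satisfy (ii). $\square$

**Claim 3.8.** *With high probability, each region $Q_e$ contains the rounded white points of only $O(L^3)$ caught witnesses.*

*Proof.* The polygon is independent of $\Omega$. By Lemma 3.4, with high probability each $Q_e$ contains $O(L^3/q)$ rounded black points of $\Omega$. If $\Omega$ is generic, a half-plane that contains the rounded white point of a witness also contains one of its rounded black points. The witnesses are disjoint, so $Q_e$ contains $O(L^3/q)$ of their white points. Each of them satisfies (ii) independently with probability $q$. $\square$

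Let $\mathcal A$ be the event that $\Omega$ and the samples of the trial together form a generic set, the upper bounds of both claims hold, and no $Q_e$ receives more than $c_2L^3$ black collecting samples. This event holds with high probability.

Assume $\mathcal A$. By (i), the rounded white point of a caught witness is outside $P$. Lemma 3.5 gives an edge $e$ such that this point is in $Q_e$ and a probe that ends at $e$ causes rejection. By Claim 3.8, there are $\Omega(X/L^3)$ such edges.

Let $\alpha=Kn^{-1/3}$. By Lemma 3.3, the probability that some probe ends at one of these edges is
$$\Omega\big(\min\{1,\alpha X/L^3\}\big)=\Omega\Big(\frac X{L^3}\min\Big\{\alpha,\frac1{1+z}\Big\}\Big),$$
where we used $X=O(L(1+z))$. Since $X\le k=O(\epsilon^{-1/2})$ and $z=\Omega(\epsilon)$, we have $\mathbb E[X\mathbf 1_{\mathcal A}]=\Omega(z/L)$. So the trial rejects with probability
$$\Omega\big(L^{-4}\min\{\alpha z,\ z,\ 1\}\big).$$

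If $n=s_0$, then $z=\Omega(\epsilon^4s_0^3)=\Omega(1)$ and $\alpha z=\Omega(K\epsilon^4s_0^{8/3})=\Omega(1)$.

If $n<s_0$, then $z=\Omega(\epsilon n)=\Omega(n/s_0)$. Also, $\alpha z=\Omega(K\epsilon s_0^{2/3}\cdot n/s_0)=\Omega(n/s_0)$, since $K\epsilon s_0^{2/3}\ge K^{3/4}$.

In both cases, the minimum is $\Omega(n/s_0)$. This completes the proof of Proposition 3.2. $\square$

## 4 Lower Bound for Testing with Limited Memory

**Theorem 4.1 (Main Theorem).** *For $m\ge L$, every $\epsilon$-tester with $m$ bits of memory needs $\Omega(\epsilon^{-4/3}+\epsilon^{-3/2}m^{-3/8})$ samples, even if it has 2-sided error.*

We construct the hard figures in Section 4.1, where we also reduce the theorem to Proposition 4.4. We prove that proposition in Section 4.2.

### 4.1 The Hard Figures

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and has support in $(-1,1)$. For $a=(a_0,\dots,a_4)$ in the unit ball of $\mathbb R^5$, let $f_a(\xi)=\sum_ia_i\xi^i$. Note that $|\chi f_a|<3$.

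**Lemma 4.2 (Perturbations that agree on pairs).** *There are constants $\eta,\xi_0,\pi_0\in(0,1)$ and $\Lambda>0$, and distributions $\mathcal D_{\rm yes},\mathcal D_{\rm no}$ on the unit ball, for which the following hold. Define*
$$\kappa_a(\xi)=2-\eta+\Lambda\xi^2+(\chi f_a)''(\xi).$$

(a) *For all $\xi,\xi'$, the pair $(f_a(\xi),f_a(\xi'))$ has the same law under both distributions.*

(b) *Under $\mathcal D_{\rm yes}$, almost surely $\kappa_a\ge0$ on $[-1,1]$.*

(c) *Under $\mathcal D_{\rm no}$, with probability at least $\pi_0$ we have $\kappa_a\le-\eta/4$ on $[-\xi_0,\xi_0]$.*

*Proof.* Consider the cubic form and the $C^3$ function
$$p(z)=\det\begin{pmatrix}z_0&z_1&z_2\\z_1&z_2&z_3\\z_2&z_3&z_4\end{pmatrix},\qquad\varphi(a)=\max\{0,1-|a|^2\}^4.$$
Let $\psi=-p(\partial)\varphi$, where $p(\partial)$ is obtained by substituting $\partial/\partial a_i$ for $z_i$. Inside the unit ball,
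$$\psi(a)=(1-|a|^2)\big(192\,p(a)+O(1-|a|^2)\big).$$
Since $p(0,0,-1,0,0)=1$, there is $\eta\in(0,1)$ such that $\psi>0$ on the cap $\{|a|<1,\ 1+a_2<\eta\}$. Also, $\int\psi=0$. Let $\mathcal D_{\rm no}$ and $\mathcal D_{\rm yes}$ have densities proportional to the positive and the negative part of $\psi$, respectively. The two normalizing constants are equal.

For (a), write $\lambda f_a(\xi)+\lambda'f_a(\xi')=\langle z,a\rangle$, where $z_i=\lambda\xi^i+\lambda'(\xi')^i$. For this $z$, the matrix above is a sum of two matrices of rank at most one, so $p(z)=0$. The Fourier transform of $\psi$ is a constant multiple of $p\,\widehat\varphi$, so it vanishes at $z$. Thus the two laws have the same characteristic function.

Let $A>0$ bound $|(\chi f_a)'''|$ over all $\xi$ and all $|a|\le1$, and set $\Lambda=A^2/(4\eta)$. Since $(\chi f_a)''(0)=2a_2$,
$$\big|\kappa_a(\xi)-\big(2(1+a_2)-\eta+\Lambda\xi^2\big)\big|\le A|\xi|.$$
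Under $\mathcal D_{\rm yes}$, we have $1+a_2\ge\eta$. Hence $\kappa_a(\xi)\ge\eta+\Lambda\xi^2-A|\xi|\ge0$, which is (b).

Under $\mathcal D_{\rm no}$, the event $1+a_2<\eta/4$ has positive probability. On this event, $\kappa_a(\xi)\le-\eta/2+\Lambda\xi^2+A|\xi|$, which gives (c) for small $\xi_0$. $\square$

Let $N\ge1$ and $r\ge2$ be integers, and set
$$\ell=\frac1{2N},\qquad\delta=\frac{\ell}{2r}.$$
Divide $[0,1]$ into $N$ *cells* of length $2\ell$, with centers $\bar x_i$. Divide the middle half of each cell into $r$ *slots* of length $2\delta$. Denote the center of slot $g$ by $x_g$.

Define a $C^1$ function $F_0$ by $F_0(0)=F_0'(0)=0$ and the following second derivative. At a point $x_g+\delta\xi$ of slot $g$, it is $2-\eta+\Lambda\xi^2$. Outside the slots, it is $\max|\chi''|$.

Choose *shifts* $\theta_1,\dots,\theta_N$ independently and uniformly from $[-1,1]$. The slots of cell $i$ are *used* if $|\theta_i|\le1/2$. Independently for every slot $g$, draw a vector $a^g$ from $\mathcal D_{\rm yes}$ in the *yes case*, and from $\mathcal D_{\rm no}$ in the *no case*. Define
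$$F(x)=F_0(x)+\sum_{i=1}^N\ell^2\theta_i\,\chi\Big(\frac{x-\bar x_i}{\ell}\Big)+\sum_{g\text{ used}}\delta^2\,(\chi f_{a^g})\Big(\frac{x-x_g}{\delta}\Big).$$
A point $(x,y)$ is black iff $y\ge F(x)$. The universe is $[0,1]\times[-B,B]$, where $B$ is an absolute constant with $|F_0|\le B-1$. An affine map turns it into $U$ without affecting convexity, relative areas, or the uniformity of samples.

**Lemma 4.3.** *In the yes case, the figure is almost surely convex. There are constants $N_0$ and $c_4>0$ such that, if $N\ge N_0$ and $Nr\le c_4\epsilon^{-1/2}$, then in the no case the figure is $\epsilon$-far from convex with probability at least $0.99$.*

*Proof.* The shift term is constant on each slot. So $F''(x_g+\delta\xi)=\kappa_{a^g}(\xi)$ on a used slot $g$, and $F''\ge0$ elsewhere. The first statement follows from Lemma 4.2(b).

Call a used slot *bad* if the event in Lemma 4.2(c) holds for it. The fractions of bad slots in different cells are independent, and each has mean at least $\pi_0/2$. By Chebyshev's inequality, for large $N_0$ there are at least $\pi_0Nr/4$ bad slots with probability at least $0.99$.

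Consider a bad slot $g$, and let $d=\xi_0\delta/2$. For $|x-x_g|<d/2$ and $0<y<\eta d^2/8$, the two points $(x\pm d,\,F(x\pm d)+y)$ are black and their midpoint is white. Every convex set misclassifies one of these three points. As functions of $(x,y)$, the three points define area-preserving maps with disjoint images. Hence every convex set misclassifies area at least $\eta d^3/8$ over this slot.

Summing over the bad slots, we get that the distance to convexity is $\Omega(Nr\delta^3)=\Omega((Nr)^{-2})$. This is at least $\epsilon$ for small $c_4$. $\square$

We let the samples arrive by a Poisson process of rate $10s$ on the time interval $[0,1]$.

**Proposition 4.4.** *Let $N^3\ge10s$. Consider a deterministic algorithm with $m'$ bits of memory that reads this stream. The total variation distance between the laws of its final state in the yes case and in the no case is at most*
$$\min\Big\{Nr^{-8},\ O\big(\sqrt{m'r^{-8}}\big)\Big\}.$$

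*Proof of Theorem 4.1.* Consider a tester with $s$ samples and $m$ bits. Let
$$N=\max\{N_0,\lceil(10s)^{1/3}\rceil\},\qquad r=\lfloor c_4\epsilon^{-1/2}/N\rfloor.$$
If $r<2$, then $s=\Omega(\epsilon^{-3/2})$ and we are done. Otherwise, $r=\Omega(\epsilon^{-1/2}s^{-1/3})$ and $s=O(\epsilon^{-3/2})$.

Run the tester on the first $s$ samples of the Poisson stream, keeping the step number in memory. This takes $m'=m+O(L)=O(m)$ bits. Accept if fewer than $s$ samples arrive, which has probability less than $0.01$. By Lemma 4.3, the acceptance probabilities in the two cases differ by at least $0.3$. Fix a random string for which this remains true.

Proposition 4.4 gives $r^8=O(\min\{N,m\})$. That is,
$$\epsilon^{-4}s^{-8/3}=O\big(\min\{s^{1/3},m\}\big).$$
Hence $s=\Omega(\epsilon^{-4/3})$ and $s=\Omega(\epsilon^{-3/2}m^{-3/8})$. $\square$

### 4.2 Traces of Samples in Memory

In this section, we prove Proposition 4.4. The *zone* of cell $i$ and the *box* of a used slot $g$ in that cell are, respectively,
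$$\{(x,y):x\text{ in cell }i,\ |y-F_0(x)|\le\ell^2\},\qquad\{(x,y):x\text{ in slot }g,\ |y-F_0(x)-\ell^2\theta_i|\le3\delta^2\}.$$
The zones are fixed, and they contain the graph of $F$. The boxes move with the shifts. A box occupies a fraction $\rho=3/(8r^3)$ of its zone. The expected number $\mu$ of samples in a zone is at most $1$, because $N^3\ge10s$.

From now on, a sample includes its arrival time. A sample in a box is a *box sample*, and all other samples are *plain*. The colors of plain samples are determined by the shifts. A box is *crowded* if it receives at least three samples; its samples are then also called crowded.

Let $W$ consist of the shifts, the times and positions of all box samples, and the colors of those that are not crowded. By Lemma 4.2(a), $W$ has the same law in the two cases. Given $W$, the plain samples form a Poisson process whose law is the same in the two cases. This process and the color vectors of the different crowded boxes are mutually independent given $W$.

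In particular, the two streams can be coupled to agree unless some box is crowded. That has probability at most $Nr(\mu\rho)^3\le Nr^{-8}$, which proves the first bound of the proposition.

For the second bound, define a *reference stream*. It has the same $W$ and the same plain samples, but the crowded samples are colored independently, each according to its marginal law given $W$. By Lemma 4.2(a), the two cases yield the same reference stream. By Pinsker's inequality and the triangle inequality, it suffices to prove the following in each case:
$$\mathcal K:=\mathbb E_W\,\mathrm{KL}\big(\text{final state given }W\ \big\|\ \text{final reference state given }W\big)=O(m'r^{-8}).\tag{2}$$

Fix one of the cases. Let $M_t$ be the state just before time $t$. Write $I_W$ for mutual information under the conditional law given the value of $W$. Let $t_j$ and $Y_j$ be the time and the color of a crowded sample $j$.

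**Lemma 4.5.** $\mathcal K\le\mathbb E_W\sum_{j\text{ crowded}}I_W(Y_j;M_{t_j})$.

*Proof.* Fix $W$, and follow the divergence between the true and the reference states over time. Between two crowded samples, both states undergo the same random map, so the divergence does not increase.

In the reference stream, $Y_j$ is independent of $M_{t_j}$ and has the correct marginal law. By the chain rule, the divergence for the pair $(M_{t_j},Y_j)$ equals the divergence for $M_{t_j}$ plus $I_W(Y_j;M_{t_j})$. The next state is a function of this pair. $\square$

The *environment* $\mathcal E_i$ of cell $i$ consists of the shifts and the colored box samples of all other cells. It is independent of $\theta_i$ and the samples in zone $i$, taken together. Given $\mathcal E_i$, the samples outside zone $i$ in disjoint time intervals are independent.

**Definition 4.1 (Trace).** *Fix $i$ and $\mathcal E_i$. For a finite set $S$ of timed and colored points of zone $i$, let $\nu_t(S)$ be the law of $M_t$ when the samples in zone $i$ are replaced by $S$, and the other samples are drawn given $\mathcal E_i$. The* trace *of a single such point $X$ at time $t$ is*
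$$\mathrm{tr}(X,t)=h^2\big(\nu_t(\{X\}),\nu_t(\emptyset)\big).$$

The function $\mathrm{tr}$ depends on $\mathcal E_i$, but not on $\theta_i$. For a plain sample $X$, let $\mathrm{tr}^*(X,t)=\mathrm{tr}(X,t)$. For a box sample, let $\mathrm{tr}^*(X,t)$ be the sum of the traces of its black and its white version.

Let $S_i$ be the set of samples in zone $i$, and let $\tau_i$ be the number of crowded ones. Define
$$\Phi_i=|S_i|\sum_{\substack{X,X'\in S_i\\X\ne X'}}\mathrm{tr}^*\big(X,\mathrm{time}(X')\big).$$

**Lemma 4.6 (Reduction to single samples).** $\mathcal K\le8\sum_i\mathbb E[\tau_i\Phi_i]$.

*Proof.* Consider a crowded sample in zone $i$, with time $t$ and color $Y$. Let $X_1,\dots,X_n$ be the earlier samples in that zone, with times $\sigma_1<\dots<\sigma_n$, and let $\sigma_{n+1}=t$.

Compare the streams in which zone $i$ contains $\{X_j,\dots,X_n\}$ and $\{X_{j+1},\dots,X_n\}$. Just before time $\sigma_{j+1}$, the laws of the two states are at distance $\sqrt{\mathrm{tr}(X_j,\sigma_{j+1})}$. From then on, both states undergo the same random map. By Lemma 2.1(a) and the Cauchy–Schwarz inequality,
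$$h^2\big(\nu_t(S_i),\nu_t(\emptyset)\big)\le\Big(\sum_{j=1}^n\sqrt{\mathrm{tr}(X_j,\sigma_{j+1})}\Big)^2\le\Phi_i.$$

Given $W$, $\mathcal E_i$, and either value of $Y$, the law of $M_t$ is a mixture of laws $\nu_t(S_i)$. The variable $\Phi_i$ does not depend on the colors of the box samples in zone $i$. So, by convexity, both mixtures are within squared distance $\mathbb E[\Phi_i\mid W,\mathcal E_i]$ of $\nu_t(\emptyset)$. Their squared distance from each other is at most four times this quantity.

Given $W$, the color $Y$ is independent of $\mathcal E_i$. By Lemma 2.1(b) and (c),
$$I_W(Y;M_t)\le I_W(Y;M_t\mid\mathcal E_i)\le8\,\mathbb E[\Phi_i\mid W].$$
Since $\tau_i$ is determined by $W$, the statement follows from Lemma 4.5. $\square$

In the next two lemmas, $X$ is a sample with a uniform time and a uniform position in zone $i$, and $t$ is an independent uniform time. Expectations are also over $\theta_i$ and $\mathcal E_i$. Define
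$$J_i=\mathbb E\big[\mathbf 1\{X\text{ is plain}\}\,\mathrm{tr}(X,t)\big].$$

**Lemma 4.7 (Traces of plain samples).** $\mu\sum_iJ_i\le6m'$.

*Proof.* Fix $t$. Let $\mathcal G$ consist of all shifts and all colored box samples. Let $\Pi_i$ be the set of plain samples in zone $i$. These sets are independent given $\mathcal G$. By Lemma 2.1(b),
$$\sum_iI(M_t;\Pi_i\mid\mathcal G)\le m'.$$

Let $\bar\nu$ be the law of $M_t$ given $\mathcal E_i$, $\theta_i$, and the event that zone $i$ has no box sample. When $\mathcal G$ satisfies this event, the conditional mutual information is the mean of $\mathrm{KL}(\nu_t(\Pi_i)\,\|\,\bar\nu)$.

We keep only the contributions of two outcomes: the zone is empty, or it contains exactly one sample and that sample is plain. The zone is empty with probability $e^{-\mu}$ and has exactly one sample with probability $\mu e^{-\mu}$. Therefore,
$$\begin{aligned}I(M_t;\Pi_i\mid\mathcal G)&\ge e^{-\mu}\,\mathbb E\Big[h^2(\nu_t(\emptyset),\bar\nu)+\mu\,\mathbf 1\{X\text{ is plain}\}\,h^2(\nu_t(\{X\}),\bar\nu)\Big]\\&\ge\frac{\mu}{2e}\,\mathbb E\big[\mathbf 1\{X\text{ is plain}\}\,\mathrm{tr}(X,t)\big].\end{aligned}$$
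The last step uses $\mu\le1$ and the triangle inequality for $h$. Now sum over $i$ and average over $t$. $\square$

The next lemma is where the shifts are needed. It also shows why the slots are left unused when the shift is large.

**Lemma 4.8 (Traces of box samples).** $\mathbb E\big[\mathbf 1\{X\text{ is a box sample}\}\,\mathrm{tr}^*(X,t)\big]\le6r^{-2}J_i$.

*Proof.* Fix $\mathcal E_i$, $t$, and the time and position $(x,y)$ of $X$. This fixes the traces of both colored versions of $X$. Over the choice of $\theta_i$, the position is in a box with probability at most $3\delta^2/\ell^2=3/(4r^2)$.

If this probability is positive, then $x$ is in the middle half of the cell, and
$$|y-F_0(x)|\le\ell^2/2+3\delta^2\le3\ell^2/4.$$
Then $X$ is plain and black whenever $\theta_i<-3/4$, and plain and white whenever $\theta_i>3/4$. Each of these events has probability $1/8$. So each of the two traces has weight at most $3/(4r^2)$ on the left-hand side, and weight at least $1/8$ in $J_i$. $\square$

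It remains to bound $\mathbb E[\tau_i\Phi_i]$. Condition on $|S_i|=n$, and list the samples in random order, so that their times and positions are independent and uniform. The number $\tau_i$ is at most the number of ordered triples of distinct samples that lie in a common box. Hence $\tau_i\Phi_i$ is at most $n$ times a sum of at most $n^5$ terms of the form
$$\mathbf 1\{\text{a given triple lies in a common box}\}\cdot\mathrm{tr}^*\big(X,\mathrm{time}(X')\big).$$
The time of $X'$ is uniform, and is independent of $X$ and of all positions. There are two kinds of terms.

- Suppose that $X$ belongs to the triple. Given $\theta_i$ and a box sample $X$, the other two samples fall in its box with probability $\rho^2$. By Lemma 4.8, the term has expectation at most $\rho^2\cdot6r^{-2}J_i\le r^{-8}J_i$.
- Suppose that $X$ does not belong to the triple. Given $\theta_i$ and $X$, the triple lies in a common box with probability at most $r\rho^3$. The term has expectation at most $r\rho^3(1+6r^{-2})J_i\le r^{-8}J_i$.

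Since $|S_i|$ is Poisson with mean $\mu\le1$, we have $\mathbb E|S_i|^6=O(\mu)$. Thus $\mathbb E[\tau_i\Phi_i]=O(r^{-8}\mu J_i)$. By Lemmas 4.6 and 4.7,
$$\mathcal K=O\Big(r^{-8}\mu\sum_iJ_i\Big)=O(m'r^{-8}).$$
This proves (2) and completes the proof of Proposition 4.4. $\square$

## 5 The Memory of Sample-Optimal Testers

At the optimal sample complexity, a simpler tester comes within a factor $O(L)$ of the memory lower bound.

**Theorem 5.1.** *Every $\epsilon$-tester with $O(\epsilon^{-4/3})$ samples needs $\Omega(\epsilon^{-4/9})$ bits of memory. There is a 1-sided error $\epsilon$-tester with $O(\epsilon^{-4/3})$ samples and $O(\epsilon^{-4/9}L)$ bits.*

*Proof.* The first statement follows from Theorem 4.1, applied with $\max\{m,\lceil L\rceil\}$ bits.

For the second, we run the tester of [3] in two phases, on rounded samples. Let $n=c\epsilon^{-4/3}$ for a large constant $c$, and let $j=\lceil11n^{1/3}\rceil$. Read a Poisson-$2n$ sample and maintain the convex hull of its black points. Accept if the hull ever has $j$ vertices. Then read a Poisson-$n$ sample. Reject if a white point lies in the hull at distance more than $2\gamma$ from its boundary, and accept otherwise. Also stop and accept if the total number of samples exceeds $6n$. This tester has 1-sided error and the stated complexity.

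Valtr [20] proved that $j$ uniform points in a square are in convex position with probability $\big(\binom{2j-2}{j-1}/j!\big)^2$. So the expected number of $j$-subsets of the first sample that are in convex position is at most $(32n)^j/(j!)^3\le2^{-j}$. Thus, with probability $1-o(1)$, the samples are generic and the tester does not stop early.

Let the figure be $\epsilon$-far. Split the first sample into two independent Poisson-$n$ samples. With probability $1-o(1)$, the first of them contains a black point $u$. Generate the second of them, and the sample of the second phase, as disjoint random subsets of a Poisson-$T$ sample, each with rate $q=n/T$.

With probability at least $0.9$, the Poisson-$T$ sample has $k$ disjoint witnesses. As in Claim 3.7, each of them independently yields a white point in the hull with probability at least $q^3$. For large $c$, we have $kq^3\ge3$. The tester therefore rejects with probability at least $0.9(1-e^{-3})-o(1)>2/3$. $\square$

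## 6 Conclusion

For $m$ at least a constant times $\log^4(1/\epsilon)$, we determined the sample complexity of testing convexity with $m$ bits of memory, up to logarithmic factors. To this accuracy, it is the same for 1-sided and 2-sided error. The exponent falls from $3/2$, that of learning, to $4/3$ as the memory grows to $\epsilon^{-4/9}$.

We did not optimize the logarithmic factors in Theorem 3.1, and we do not know which of them are necessary. Both of our bounds are for the plane. Finding the trade-off in higher dimensions is an open problem.
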